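\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,authoryear,comma]{natbib}
\usepackage{times}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal C_f}
\newcommand{\hatT}{\hat{\mathcal C}_n}
\newcommand{\Pa}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Per}{Per}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Beyond Pruning:\\
Minimum Cuts Recover the Density Cluster Tree\\ with No False Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point cloud can be clustered by following the level sets of its density or by
cutting its proximity graph. The first approach has a statistical target, the
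density cluster tree, and the merge distortion metric measures the distance to
it. A small distortion only makes false clusters short, however, and they are
usually removed by a separate pruning step. The second approach has objective
functions, but the simplest of them, the minimum cut, is usually rejected
because it splits off single points.

In this paper we show that minimum cuts recover the density cluster tree. We
study the \emph{cut hierarchy}, which recursively splits the unweighted
$r$-proximity graph along the partition that cuts the fewest edges per new part.
It can be computed exactly in polynomial time. For every uniformly continuous
density on $\R^d$, $d\ge2$, and $r\to0$, we prove that it converges in merge
distortion if and only if $nr^d/\log n\to\infty$. For H\"older densities the
error above any fixed density level is polynomially small, even when the degrees
are polylogarithmic. In the plane, a single choice of $r$ is minimax optimal up
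to logarithms for all H\"older exponents in $(0,1]$.

Finally, we prove that the cut hierarchy needs no pruning. For a Morse density
with distinct critical values, with probability tending to one, its part above
any fixed regular level has exactly one leaf for each mode and branches exactly
as the true tree does.
\end{abstract}

\section{Introduction}

The high-density clusters of a density $f$ are the connected components of the
sets $\{f\ge\lambda\}$. They form the \emph{density cluster tree} of $f$, and
\citet{hartigan81} asked which algorithms recover this tree from a sample.
\citet{ebw15} observed that Hartigan's notion of consistency tolerates two kinds
of error. An estimate may break a true cluster into pieces
(\emph{over-segmentation}), and it may keep points of low density inside a
cluster for too long (\emph{improper nesting}). Their \emph{merge distortion
metric} controls both.

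Two questions remain. First, convergence in this metric bounds the height of
false branches but not their number. Is there a natural hierarchy which has no
false branches in the first place? Second, the metric equips the estimated tree
with the \emph{true} density as its height function. It can therefore evaluate
algorithms which never estimate a density, although the two algorithms analyzed
by \citet{ebw15} both threshold a density estimate. Does a standard graph
partitioning objective lead to the same tree?

We answer both questions with one classical object. Join two sample points when
they are within distance $r$, and for each $t>0$ solve
\begin{equation}\label{eq:objective}
 \min_{\Pa}\ \cut(\Pa)-t\,|\Pa|,
\end{equation}
where $\Pa$ ranges over all partitions of the sample and $\cut(\Pa)$ counts the
edges between different parts. The solutions are nested, and they form the
\emph{cut hierarchy}. Unbalanced cuts are known to split off single points
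\citep{wu93}, which motivated normalized cuts \citep{shi00}. But proper nesting
asks for just this behavior: as the level rises, a cluster should shed its points
of lowest density. We show that \eqref{eq:objective} sheds the right points, and
that it splits a cluster only when the density does.

Theorem~\ref{thm:convergence} shows that the cut hierarchy converges in merge
distortion for every uniformly continuous density, and gives the exact condition
on $r$. Theorem~\ref{thm:rate} bounds the error by $O(r^{\beta/(1+\beta)})$ for
$\beta$-H\"older densities. The bound has no variance term, so $r$ may be taken
close to the connectivity threshold, whatever the density. In the plane this
gives the minimax rate up to logarithms without knowledge of $\beta$. For $d\ge3$
our bound is polynomial in $n$ but slower than the minimax rate. Our main result,
Theorem~\ref{thm:shape}, shows that for Morse densities the hierarchy has exactly
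the shape of the true tree. Theorems~\ref{thm:rate} and~\ref{thm:shape} concern
the part of the tree above a positive level, which is arbitrary but fixed.

\paragraph{Previous work.}
Consistent estimators of the density cluster tree were given by \citet{cd10} and
\citet{kvl11}. \citet{wang19} obtained minimax rates for H\"older densities, with
a bandwidth chosen according to the smoothness. \citet{kvl11} and \citet{cdkl14}
remove false clusters by pruning, with a threshold that must dominate the error
of the density estimate. A smooth kernel estimate has the right number of modes
without pruning once its second derivatives converge \citep[see][]{chen16}. The
usual condition for this is $nh^{d+4}/\log n\to\infty$, which puts polynomially
many points in each window of width $h$. Our results need only polylogarithmic
degrees. In dimension one, the taut string estimates the number of modes
consistently \citep{davies04}, and Theorem~\ref{thm:shape} can be viewed as a
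multivariate counterpart.

Problem \eqref{eq:objective} was solved in polynomial time by
\citet{cunningham85}. Its solutions form the principal sequence of partitions of
\citet{narayanan91}, and underlie the tree packings of \citet{thorup08}.
\citet{nagano10} proposed them for clustering. \citet{cen25} compute the whole
hierarchy of a graph with $m$ edges in randomized time $nm^{1+o(1)}$. We know of
no published large-sample limit for this hierarchy. Limits are known for Cheeger
and ratio cuts \citep{gt16b,muller20} and for modularity \citep{davis18}, but they
are balanced isoperimetric partitions rather than density clusters. The
hierarchical objective of \citet{dasgupta16} is NP-hard to optimize. The closest
result may be that of \citet{aamari21} on the $k$-cores of the proximity graph.
Their limit lies between $f/2$ and $f$ and can be flat across a valley of $f$, so
it does not give the density cluster tree in general.

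Our analysis treats \eqref{eq:objective} as an excess mass criterion
\citep{muller91} with a perimeter penalty, as in total variation denoising
\citep{rof92}. \citet{hutter16} showed that such denoising on a planar grid adapts
to H\"older smoothness in mean squared error. We borrow several techniques. The
density estimates are a discrete form of De Giorgi's \citep[see][]{maggi12}, which
\citet{chambolle17} applied to denoising. The comparison of noise with perimeter
is in the spirit of \citet{leighton89}, and the passage to the continuum adapts an
idea of \citet{gt16a}. We also use Steiner symmetrization and a variational form
of the sliding method \citep{bn91}.

\section{Preliminaries and definitions}

Throughout, $d\ge2$ and $f$ is a uniformly continuous probability density on
$\R^d$ with modulus of continuity $\omega$. Such a density vanishes at infinity,
and $\max f$ is bounded in terms of $\omega$ and $d$. The sample $X_n$ consists of
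$n$ independent points drawn from $f$. We write $B(x,r)$ for a closed ball, $v_d$
for the volume of the unit ball, and $|\cdot|$ for cardinality, volume or
Euclidean norm.

\begin{definition}[Cluster tree]
A \emph{cluster tree} of a set $X$ is a family of subsets, called
\emph{clusters}, which includes the \emph{root} $X$ and in which any two members
are nested or disjoint. A \emph{leaf} is a cluster which contains no other
cluster. The \emph{density cluster tree} $\T$ consists of the connected
components of the sets $\{f\ge\lambda\}$, $\lambda\ge0$.
\end{definition}

We compare trees through the heights at which pairs of points merge, following
\citet{ebw15}.

\begin{definition}[Merge distortion]
Let $m_f(x,x')$ be the supremum of the $\lambda$ for which $x$ and $x'$ lie in one
component of $\{f\ge\lambda\}$. Given a cluster tree $\hatT$ of $X_n$, let
$\hat m(x,x')$ be the minimum of $f$ over the smallest cluster containing $x$ and
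$x'$. The \emph{merge distortion} is
\[
 d(\hatT,\T)=\max_{x,x'\in X_n}|\hat m(x,x')-m_f(x,x')|.
\]
The \emph{merge distortion above $\lambda_0$}, written $d_{\lambda_0}$, is defined
in the same way with $\max(\hat m,\lambda_0)$ and $\max(m_f,\lambda_0)$ in place
of $\hat m$ and $m_f$.
\end{definition}

Clearly $d_{\lambda_0}\le d\le d_{\lambda_0}+\lambda_0$. Convergence in merge
distortion implies Hartigan consistency \citep{ebw15}.

The \emph{proximity graph} $G_n$ joins distinct points of $X_n$ at distance at
most $r=r_n$. We always assume that $r\to0$. For disjoint $S,S'\subset X_n$, let
$e(S)$ be the number of edges inside $S$, let $e(S,S')$ be the number between $S$
and $S'$, and let $\partial S=e(S,X_n\setminus S)$. Put
\[
 \kappa=(n-1)v_dr^d .
\]
A sample point at $x$ has expected degree $\kappa f_r(x)$, where $f_r(x)$ is the
average of $f$ over $B(x,r)$.

\section{The cut hierarchy}

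We first recall why the solutions of \eqref{eq:objective} form a tree. Call a
nonempty set $S\subset X_n$ \emph{$t$-strong} if every partition of $S$ into $k$
parts cuts at least $t(k-1)$ of the edges inside $S$. Let $\Pa_t$ be a minimizer
of \eqref{eq:objective} with the fewest parts. The following facts are standard.

\begin{lemma}\label{lem:parts}
Any $k\ge2$ parts of $\Pa_t$ are joined by fewer than $t(k-1)$ edges. The parts of
$\Pa_t$ are the maximal $t$-strong sets. In particular, $\Pa_t$ is unique and
becomes finer as $t$ increases.
\end{lemma}
\begin{proof}
If $k$ parts were joined by at least $t(k-1)$ edges, merging them would reduce the
number of parts without raising the cost. Hence every $t$-strong set lies in a
single part. Each part is $t$-strong, since otherwise splitting it would lower the
cost.
\end{proof}

\begin{definition}[Cut hierarchy]
For $\lambda>0$ put $t=\kappa\lambda/2$. The parts of $\Pa_t$ with at least two
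points are the \emph{clusters at level $\lambda$}. All other sample points are
\emph{free at level $\lambda$}. The \emph{cut hierarchy} $\hatT$ consists of $X_n$
and the clusters at all levels. The \emph{top level} of a cluster is the largest
level at which it is a cluster.
\end{definition}

Equivalently, we start from $X_n$ and recursively split each set by the partition
$\Pa$ which minimizes $\cut(\Pa)/(|\Pa|-1)$, taking the one with the most parts in
case of a tie. The tree depends only on the graph, and $\kappa$ serves only to
label its levels. Note that a cluster at level $\lambda$ is connected in $G_n$,
and that each of its points has at least $t$ neighbors in it.

To see how the density enters, fix a level and define the \emph{excess} of a set
by $\Phi(S)=e(S)-t|S|$. Solving \eqref{eq:objective} amounts to maximizing the sum
of $\Phi+t$ over the parts, and free points contribute zero to this sum. Counting
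edges by their endpoints gives
\begin{equation}\label{eq:identity}
 2\Phi(S)=\sum_{x\in S}(\deg x-\kappa\lambda)-\partial S .
\end{equation}
The first term rewards points of density above $\lambda$. The second is a
perimeter penalty, and we will see that it outweighs the noise in the first.

We record two consequences of optimality. If $C$ is a cluster at level $\lambda$
and $S\subset C$, then splitting the points of $S$ off as singletons shows that
\begin{equation}\label{eq:inner}
 \Phi(S)\ge-e(S,C\setminus S)-t .
\end{equation}
For any $D\subset X_n$, Lemma~\ref{lem:parts} applied to the parts which meet $D$
gives
\begin{equation}\label{eq:outer}
 \Phi(D)\le\sum_{C}\bigl(\Phi(D\cap C)+t\bigr),
\end{equation}
where the sum is over the clusters at level $\lambda$ which meet $D$.

\section{Properties of the cut hierarchy}\label{sec:properties}

In this section we assume that $\kappa/\log n\to\infty$. We fix $\lambda_0>0$, put
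$\Omega=\{f\ge\lambda_0/8\}$, and consider levels
$\lambda_0/2\le\lambda\le3\max f$, so that $t$ is of order $\kappa$. The letters
$c$ and $K$ denote positive constants which depend only on $d$, $\lambda_0$ and
$\omega$, and may change from line to line. All statements are for large $n$, and
hold uniformly over points and levels.

\paragraph{Counts and cuts.}
The relative Vapnik--Chervonenkis inequalities \citep[see][]{bousquet04} state
that, for a class of sets of finite VC dimension and with probability at least
$1-n^{-10}$, every set in the class of probability $p$ contains
$np+O(\sqrt{np\log n}+\log n)$ sample points. With that probability, therefore,
\begin{equation}\label{eq:counts}
 \Bigl||X_n\cap Q|-n\int_Qf\Bigr|\le K\sqrt{\kappa\log n}
 \quad\text{for all balls and cubes $Q$ of diameter at most $10r$.}
\end{equation}
We work on this event. Then $\deg x=\kappa(f(x)+o(1))$ for all $x\in X_n$, so
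there are no clusters above level $3\max f$. A ball of radius $jr$ with $j\ge1$
contains at most $K\kappa j^d$ sample points.

Divide $\R^d$ into a grid of closed cubes of side $r/(2\sqrt d)$, called
\emph{cells}. Almost surely no sample point lies on the boundary of a cell. Two
cells are \emph{adjacent} if they share a face. Sample points in equal or adjacent
cells are neighbors in $G_n$. Every cell within distance $10r$ of $\Omega$
contains between $c\kappa$ and $K\kappa$ sample points.

Given $S\subset X_n\cap\Omega$, let $H$ be the set of cells in which more than
half of the sample points belong to $S$. Let $S_H$ be the set of all sample points
in these cells, and let $b(H)$ be the number of adjacent pairs with exactly one
cell in $H$.

\begin{lemma}[Isoperimetry]\label{lem:iso}
For $S\subset X_n\cap\Omega$ we have $|S\triangle S_H|\le K\,\partial S/\kappa$
and $b(H)\le K\,\partial S/\kappa^2$. If $|S|\ge a\kappa$ with $a>0$, then
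$\partial S\ge c_a\kappa^2(|S|/\kappa)^{1-1/d}$, where $c_a>0$ also depends on
$a$.
\end{lemma}
\begin{proof}
A cell with $N$ sample points, of which $k$ are in $S$, contributes
$k(N-k)\ge\frac N2\min(k,N-k)$ edges to $\partial S$. Each pair counted by $b(H)$
contributes at least $c\kappa^2$ edges. This proves the first two bounds. The
isoperimetric inequality in $\mathbb Z^d$ gives $|H|\le b(H)^{d/(d-1)}$. Hence
$|S|/\kappa\le K(y+y^{d/(d-1)})$ with $y=\partial S/\kappa^2$. If
$|S|\ge a\kappa$, then $y$ is bounded below, and the last claim follows.
\end{proof}

When $\kappa$ is polylogarithmic, a single degree estimates the density only to
polylogarithmic accuracy. The next lemma shows that the total error over any set
is nevertheless negligible next to its cut. It needs the condition
\begin{equation}\label{eq:degree}
 \kappa/\log n\to\infty\ \text{ if }d\ge3,\qquad
 \kappa/\log^3n\to\infty\ \text{ if }d=2 .
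\end{equation}
The proof is in Appendix~\ref{apx:noise}.

\begin{lemma}[The cut dominates the noise]\label{lem:noise}
Assume \eqref{eq:degree}. There is a sequence $\delta_n\to0$ such that, with
probability at least $1-1/n$, \eqref{eq:counts} holds and
\[
 \Bigl|\sum_{x\in S}\bigl(\deg x-\kappa f_r(x)\bigr)\Bigr|\le\delta_n\,\partial S
 \qquad\text{for all }S\subset X_n\cap\Omega .
\]
\end{lemma}

We now let $\varphi:X_n\to\R$ be one of two functions. The first is
$\varphi(x)=\deg x/\kappa$, with $\delta_n=0$. The second is $\varphi=f_r$, on the
event of Lemma~\ref{lem:noise}. In both cases $\varphi=f+o(1)$, and by
\eqref{eq:identity},
\begin{equation}\label{eq:energy}
 \Bigl|2\Phi(S)-\kappa\sum_{x\in S}(\varphi(x)-\lambda)+\partial S\Bigr|
 \le\delta_n\,\partial S\qquad\text{for all }S\subset X_n\cap\Omega .
\end{equation}
The rest of this section uses only \eqref{eq:counts} and \eqref{eq:energy}.

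\paragraph{Local structure.}
We first show that two clusters cannot touch unless there are many free points
nearby.

\begin{lemma}[Gluing]\label{lem:glue}
There is a constant $c_1>0$ with the following property. Call $y\in\R^d$
\emph{covered} at level $\lambda$ if $f(y)\ge3\lambda/4$ and $B(y,2r)$ contains at
most $c_1\kappa$ free points. If $A$ is a nonempty connected set of covered
points, then $A\cap X_n$ is contained in one cluster at level $\lambda$.
\end{lemma}
\begin{proof}
Let $y$ be covered. A cluster which meets $B(y,2r)$ has at least $t$ points in
$B(y,3r)$, so there are at most $K$ such clusters. The cells meeting $B(y,r)$ lie
in $B(y,2r)$ and are connected under adjacency. If $c_1$ is small, each of them
contains at least $c'\kappa$ points of some one cluster, for a constant $c'>0$. By
Lemma~\ref{lem:parts} with $k=2$, any other cluster has at most
$t/(c'\kappa)=O(1)$ points in that cell and in each adjacent cell. Since
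$\kappa\to\infty$, the cluster with $c'\kappa$ points is unique, and is the same
for all these cells. Call it $C(y)$. Two covered points within distance $r$ have
one of these cells in common, so $C(y)$ is constant on $A$.

Take also $c_1\le\lambda_0/16$. If $y$ is a sample point, all but
$c_1\kappa+O(1)$ of its neighbors lie in $C(y)$. This leaves at least
$(5\lambda/8-o(1))\kappa\ge t$ neighbors, so $y\in C(y)$ by
Lemma~\ref{lem:parts}.
\end{proof}

Next we show that neither a cluster nor the set of free points can be thin, and
that neither can reach far to the wrong side of the level. Bounds on $\varphi$ in
a ball refer to the sample points in that ball.

\begin{lemma}[Density estimates]\label{lem:density}
There is a constant $K_1$ with the following property. Let $R=R_n\to0$ with
$\eps=r/R\to0$, and fix $\Theta\ge1$. There is $c_\Theta>0$ such that for large
$n$, every $x\in X_n$ and every level $\lambda$:
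\begin{enumerate}[label=(\alph*)]
\item If $x$ lies in a cluster $C$ at level $\lambda$, then
$\max_{B(x,R)}\varphi>\lambda-K_1\eps$. If moreover
$\varphi\le\lambda+\Theta\eps$ in $B(x,R)$, then
$|C\cap B(x,R)|\ge c_\Theta nR^d$.
\item If $x$ is free at level $\lambda$ and $|\varphi-\lambda|\le\Theta\eps$ in
$B(x,3R)$, then $\min_{B(x,R)}\varphi<\lambda+K_1\eps$, and $B(x,R)$ contains at
least $c_\Theta nR^d$ free points.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), let $Y=C$ and $\theta=\max_{B(x,R)}(\varphi-\lambda)$. In case (b),
let $Y$ be the set of free points and $\theta=\max_{B(x,R)}(\lambda-\varphi)$. Put
$S_j=Y\cap B(x,jr)$, $\mu_j=|S_j|/\kappa$ and $J=\lfloor R/r\rfloor$.

In case (a), $x$ has at least $t$ neighbors in $Y$. In case (b),
$f(x)=\lambda+o(1)$, and $x$ is not covered by Lemma~\ref{lem:glue}. So in both
cases $\mu_2\ge c$ and $f(x)\ge\lambda/2-o(1)$, whence $B(x,3R)\subset\Omega$. We
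claim that for $S=S_j$ with $2\le j\le J$,
\begin{equation}\label{eq:cacc}
 (1-\delta_n)\,\partial S\le\theta\kappa|S|+2e(S,Y\setminus S)+2tM,
\end{equation}
where $M$ does not depend on $n$. In case (a) this follows from \eqref{eq:inner}
and \eqref{eq:energy}, with $M=1$.

\emph{Part I: the claim implies the conclusions.}
By Lemma~\ref{lem:iso}, $\partial S_j\ge c\kappa^2\mu_j^{1-1/d}$, so the term
$2tM$ is negligible for large $n$. Also
$e(S_j,Y\setminus S_j)\le K\kappa|S_{j+1}\setminus S_j|$. Therefore
\begin{equation}\label{eq:growth}
 c\,\mu_j^{1-1/d}\le\theta\mu_j+K(\mu_{j+1}-\mu_j),\qquad 2\le j\le J,
\end{equation}
with constants that do not depend on $M$ or $\Theta$. Since $\mu_j\le Kj^d$, there
is a constant $c'>0$ such that $\theta\mu_j$ is at most half of the left side
whenever $j\theta\le c'$. For these $j$ we get
$\mu_{j+1}^{1/d}\ge\mu_j^{1/d}+c$, and by induction $\mu_j\ge cj^d$. If
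$\theta\le\Theta\eps$, the choice $j=\lfloor J\min(1,c'/\Theta)\rfloor$ gives
$|Y\cap B(x,R)|\ge c_\Theta nR^d$.

If $\theta<0$, then \eqref{eq:growth} also gives
$\mu_{j+1}\ge(1+c|\theta|)\mu_j$. Iterating from $j=\lceil J/2\rceil$,
\[
 K(J+1)^d\ge\mu_{J+1}\ge(1+c|\theta|J/2)\,c\,(J/2)^d .
\]
Hence $\theta>-K_1\eps$ for a suitable $K_1$. In particular, (a) is proved.

\emph{Part II: the claim in case (b).}
By (a), each cluster meeting $B(x,2R)$ has at least $c_\Theta nR^d$ points in
$B(x,3R)$. So there are at most $M=M(\Theta)$ such clusters. Applying
Lemma~\ref{lem:parts} to these clusters and the points of $S$ gives
$e(S)+e(S,X_n\setminus Y)\le t(|S|+M)$. Equivalently,
$\Phi(S)\le-\partial S+e(S,Y\setminus S)+tM$. On the other hand,
\eqref{eq:energy} gives $2\Phi(S)\ge-\theta\kappa|S|-(1+\delta_n)\partial S$.
Together these yield \eqref{eq:cacc}.
\end{proof}

\section{Convergence of the cut hierarchy}

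The local estimates imply that the cut hierarchy and the density cluster tree are
interleaved.

\begin{lemma}[Interleaving]\label{lem:inter}
In the setting of Section~\ref{sec:properties}, let $R\to0$ and $\eps=r/R\to0$.
Suppose that $|\varphi(x)-f(y)|\le\eps$ whenever $x\in X_n$ and $|x-y|\le4R$. Put
$\eps'=(K_1+1)\eps$. Then for large $n$ and every level $\lambda$:
\begin{enumerate}[label=(\alph*)]
\item each cluster at level $\lambda$ lies in one component of
$\{f\ge\lambda-\eps'\}$;
\item the sample points of each component of $\{f\ge\lambda+\eps'\}$ lie in one
cluster at level $\lambda$.
\end{enumerate}
Moreover, $d_{\lambda_0}(\hatT,\T)\le3\eps'+\omega(r)$.
\end{lemma}
\begin{proof}
If $x$ lies in a cluster $C$, Lemma~\ref{lem:density}(a) shows that
$f\ge\lambda-\eps'$ on $B(x,r)$. The union of these balls over $x\in C$ is
connected. This proves (a).

Now suppose that $f(y)\ge\lambda+\eps'$, and let $x\in X_n\cap B(y,2r)$. Put
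$\lambda'=f(y)-\eps'\ge\lambda$. In $B(x,3R)$ we have
$K_1\eps\le\varphi-\lambda'\le(K_1+2)\eps$. By Lemma~\ref{lem:density}(b), $x$ is
not free at level $\lambda'$, and hence not at level $\lambda$. Thus $y$ is
covered at level $\lambda$, and (b) follows from Lemma~\ref{lem:glue}.

Finally, take $x,x'\in X_n$. If $m_f(x,x')>\lambda_0$, then (b) and (a) at level
$m_f(x,x')-2\eps'$ give $\hat m(x,x')\ge m_f(x,x')-3\eps'$. Suppose next that
$\hat m(x,x')>\lambda_0$. Some cell contains a point where $f=\lambda_0/2$, and
this cell contains sample points. So the smallest cluster containing $x$ and $x'$
is not the root, and it is connected in $G_n$. Following its edges gives
$m_f(x,x')\ge\hat m(x,x')-\omega(r)$.
\end{proof}

\begin{theorem}[Convergence]\label{thm:convergence}
Let $f$ be a uniformly continuous density on $\R^d$, $d\ge2$, and let $r\to0$. The
cut hierarchy satisfies $d(\hatT,\T)\to0$ in probability if and only if
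$nr^d/\log n\to\infty$.
\end{theorem}
\begin{proof}
Suppose that $\kappa/\log n\to\infty$, and take $\varphi=\deg/\kappa$. On the
event \eqref{eq:counts} we have $|\varphi-f|\le\eta_n$ on $X_n$, for a
deterministic sequence $\eta_n\to0$. Put $\eps=\eta_n+\omega(4\sqrt r)+\sqrt r$
and $R=r/\eps\le\sqrt r$. Lemma~\ref{lem:inter} gives
$d(\hatT,\T)\le\lambda_0+o(1)$, and $\lambda_0$ is arbitrary. The converse comes
from isolated vertices, and is proved in Appendix~\ref{apx:necessity}.
\end{proof}

To obtain a rate we use Lemma~\ref{lem:noise}. For $0<\beta\le1$, let
$\Sigma(\beta,L)$ be the class of densities with $|f(x)-f(y)|\le L|x-y|^\beta$ for
all $x,y$.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Let $r\to0$ satisfy \eqref{eq:degree}, and fix $\beta$, $L$ and $\lambda_0>0$.
There are $K$ and $n_0$ such that for all $n\ge n_0$ and $f\in\Sigma(\beta,L)$,
with probability at least $1-1/n$,
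\[
 d_{\lambda_0}(\hatT,\T)\le K\,r^{\beta/(1+\beta)} .
\]
In particular, for $d=2$ and $r=n^{-1/2}\log^2n$, the bound is
$K(\log^4n/n)^{\beta/(2\beta+2)}$.
\end{theorem}
\begin{proof}
Take $\varphi=f_r$ and $\omega(u)=Lu^\beta$, and define $R$ by $L(5R)^\beta=r/R$.
Then $\eps=r/R$ is of order $r^{\beta/(1+\beta)}$, and Lemma~\ref{lem:inter}
applies.
\end{proof}

For small $\lambda_0$, no method has error $o(n^{-\beta/(2\beta+d)})$ uniformly
over $\Sigma(\beta,L)$. This is the rate found by \citet{wang19}, and
Appendix~\ref{apx:lower} gives the short argument for our loss. So in the plane
the cut hierarchy is minimax optimal up to logarithms, with a radius that depends
on neither $\beta$ nor $L$.

\section{Absence of over-segmentation}

The results so far leave room for many short false branches. We now show that
there are none. By a \emph{mode} we mean a local maximum of $f$.

\begin{theorem}[No false clusters]\label{thm:shape}
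Let $f$ be a Lipschitz $C^2$ density on $\R^d$, $d\ge2$. Suppose that
$\lambda_0>0$ is not a critical value and that all critical points in
$\{f>\lambda_0\}$ are nondegenerate. Let $z_1,\dots,z_k$ be the modes in this set,
and let $r\to0$ satisfy \eqref{eq:degree}. There are $c,K>0$ such that for large
$n$, with probability at least $1-1/n$, the following hold.
\begin{enumerate}
\item The cut hierarchy has exactly $k$ leaves of top level at least $\lambda_0$.
They can be numbered $C_1,\dots,C_k$ so that
\begin{equation}\label{eq:leaf}
 X_n\cap B(z_i,c\,r^{1/3})\subset C_i\subset B(z_i,Kr^{1/3}).
\end{equation}
\item Suppose also that the critical points in $\{f>\lambda_0\}$ have distinct
values. Then the two trees branch in the same way above $\lambda_0$. That is, the
following families of sets are equal:
\begin{align*}
 \F&=\bigl\{\{i:z_i\in A\}: A\text{ a component of }\{f\ge\lambda\},\
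 \lambda\ge\lambda_0\bigr\},\\
 \hat\F&=\bigl\{\{i:C_i\subset C\}: C\text{ a cluster at level }\lambda,\
 \lambda\ge\lambda_0\bigr\}.
\end{align*}
\end{enumerate}
\end{theorem}

For example, the radius $r=(\log^4n/n)^{1/d}$ works for every such density. The
level $\lambda_0$ may be arbitrarily small. It serves only to exclude the tails,
where the graph is too sparse for our estimates.

The proof is in Appendix~\ref{apx:shape}, and we describe it briefly here. At its
top level, a leaf's gain from density just pays for its perimeter. If the leaf
lies on a slope, or near a critical point other than a mode, a small translation
increases the gain and preserves the perimeter. The translate then has positive
excess. By \eqref{eq:outer}, this excess must come from its intersection with
other clusters. But that intersection is a thin sliver, which cannot pay for its
own perimeter. So every leaf lies near a mode. There we use symmetrization to show
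that the leaf contains all sample points close to the mode, which makes it unique.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{apx:noise}

\begin{proof}
Write $\xi(x)=\deg x-\kappa f_r(x)$. On the event \eqref{eq:counts} we have
$|\xi(x)|\le K\sqrt{\kappa\log n}$ for all $x\in X_n$. Group the cells into nested
dyadic cubes, so that a cube of order $j$ consists of $2^{jd}$ cells.

\emph{Part I: one dyadic cube.}
Fix a cube $Q$ of order $j$, and put
$\tau=K\kappa^{3/2}2^{jd/2}\sqrt{\log n}$ with $K$ large. We use the standard
device of decoupling by a random bipartition. Number the sample points
$x_1,\dots,x_n$. For $I\subset\{1,\dots,n\}$ let
\[
 g_I(y)=\#\{i\in I:x_i\in Q,\ |x_i-y|\le r\},\qquad
 W_I=\sum_{l\notin I}\Bigl(g_I(x_l)-\int g_If\Bigr).
\]
The average of $W_I$ over all $I$ equals $\frac14\sum_{x\in X_n\cap Q}\xi(x)$.

Fix $I$ and condition on $(x_i)_{i\in I}$. By \eqref{eq:counts}, we have
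$g_I\le K\kappa$ everywhere, except with probability $n^{-10}$. The support of
$g_I$ has probability at most $K\kappa2^{jd}/n$. So $W_I$ is a sum of independent
centered variables which are bounded by $K\kappa$ and have total variance at most
$K\kappa^32^{jd}$. Since $\kappa\ge\log n$, Bernstein's inequality gives
$\Pr(|W_I|>\tau)\le2n^{-10}$. As $|W_I|\le n^2$, it follows that
$\E(|W_I|-\tau)_+\le2n^{-8}$. By convexity the same bound holds for the average
over $I$. Markov's inequality now gives
\begin{equation}\label{eq:block}
 \Bigl|\sum_{x\in X_n\cap Q}\xi(x)\Bigr|\le4(\tau+1)
\end{equation}
except with probability $2n^{-8}$.

Each cell meeting $\Omega$ has probability at least $c\kappa/n$, so there are at
most $n$ such cells. Put $J=\lceil\log_2n\rceil$. With probability at least
$1-1/n$, \eqref{eq:counts} holds, and \eqref{eq:block} holds for every cube of
order at most $J$ whose parent meets $\Omega$.

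\emph{Part II: an arbitrary set.}
Let $S\subset X_n\cap\Omega$, with $H$ and $S_H$ as in Lemma~\ref{lem:iso}. By
that lemma, the sums of $\xi$ over $S$ and over $S_H$ differ by at most
$K\sqrt{\log n/\kappa}\;\partial S$.

Let $\Xi$ be the function which assigns to each cell the sum of $\xi$ over its
sample points. Let $E_j$ average functions of cells over the cubes of order $j$.
Then
\[
 \sum_{x\in S_H}\xi(x)=\langle\Xi,\one_H\rangle
 =\sum_{j<J}\langle E_j\Xi,\,E_j\one_H-E_{j+1}\one_H\rangle
 +\langle E_J\Xi,\,E_J\one_H\rangle .
\]
On the support of the second factor in each term, \eqref{eq:block} gives
$|E_j\Xi|\le K\kappa^{3/2}2^{-jd/2}\sqrt{\log n}$. The $\ell^1$ Poincar\'e
inequality on discrete cubes of side $2^{j+1}$ gives
\[
 \|E_j\one_H-E_{j+1}\one_H\|_1\le\|\one_H-E_{j+1}\one_H\|_1\le K2^jb(H).
\]
Also $\|E_J\one_H\|_1=|H|\le2^Jb(H)$, because $|H|\le n$. Using
$b(H)\le K\partial S/\kappa^2$, we obtain the lemma with
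\[
 \delta_n=K\sqrt{\frac{\log n}{\kappa}}\ \sum_{j=0}^J2^{j(1-d/2)} .
\]
This tends to zero by \eqref{eq:degree}.
\end{proof}

\subsection{Proof of necessity in Theorem~\ref{thm:convergence}}
\label{apx:necessity}

\begin{proof}
Suppose that $\kappa\le M\log n$ along a subsequence. Since $f$ takes all small
positive values, there are $0<a\le1/(8M)$ and a ball on which $a\le f\le2a$. Let
$N$ count the isolated vertices of $G_n$ in the concentric ball of half the
radius. A sample point there is isolated with probability at least
$\exp(-(2+o(1))a\kappa)$, so $\E N\ge\sqrt n$ for large $n$.

Two points at distance more than $2r$ have disjoint $r$-balls. If these have
probabilities $p$ and $p'$, both points are isolated with probability
$(1-p-p')^{n-2}\le(1-p)^{n-2}(1-p')^{n-2}$. Closer pairs contribute
$O(\kappa\,\E N)$ to $\E N(N-1)$. Hence $\E N^2\le(1+o(1))(\E N)^2$, and $N\ge2$
with probability tending to one. Two such vertices have $m_f\ge a$. They lie in no
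cluster but the root, so $\hat m=\min_{X_n}f$, which tends to zero in probability.
\end{proof}

\subsection{The minimax lower bound}\label{apx:lower}

If $\lambda_0$ is small, there is $f_0\in\Sigma(\beta,L/2)$ which equals a
constant $a>\lambda_0$ on some ball. Fix distinct points $y_1,y_2$ in the interior
of the ball. Put $\psi(x)=\frac L4(h^\beta-|x|^\beta)_+$ and
\[
 f_\pm=f_0\pm\bigl(\psi(\cdot-y_1)-\psi(\cdot-y_2)\bigr)\in\Sigma(\beta,L).
\]
The $\chi^2$ divergence between $f_+$ and $f_-$ is $O(h^{2\beta+d})$. So for
$h=cn^{-1/(2\beta+d)}$ with $c$ small, the two laws of the sample are within $1/4$
in total variation.

With probability tending to one there are sample points $x_1\in B(y_1,h/2)$ and
$x_2\in B(y_2,h/2)$, and a sample point $x_3$ in the ball outside both bumps. Let
$c'=\frac L4(1-2^{-\beta})$. Under $f_+$, a tree with $d_{\lambda_0}<c'h^\beta$
has a cluster containing $x_1$ and $x_3$ but not $x_2$. Under $f_-$, it has a
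cluster containing $x_2$ and $x_3$ but not $x_1$. No tree has both. So for large
$n$, every method has $d_{\lambda_0}\ge c'h^\beta$ with probability at least $1/3$
under one of the two densities.

\section{Absence of over-segmentation}\label{apx:shape}

Here we prove Theorem~\ref{thm:shape}. We take $\varphi=f_r$, and call a sample
\emph{good} if the event of Lemma~\ref{lem:noise} holds. We show that the
conclusions hold for all good samples once $n$ is large. To do so we consider an
arbitrary deterministic sequence of good samples with $n\to\infty$, and pass to
subsequences freely. Constants may now depend on $f$ and on the subsequence, but
not on $n$. Since $f$ is Lipschitz, Lemma~\ref{lem:inter} holds with
$\eps'=O(\sqrt r)$. By compactness, there are finitely many critical points above
$\lambda_0$, and no critical values near $\lambda_0$.

\subsection{Passage to the continuum}

\begin{definition}[Frame]
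A \emph{frame} is a sequence of centers $z$, levels $\lambda\ge\lambda_0$ and
lengths $\rho$, with $\rho\to0$ and $s=r/\rho\to0$, such that $f(z)\to f_*>0$ and
\[
 q_n(y)=\frac{f(z+\rho y)-\lambda}{s}
\]
converges locally uniformly to a function $q$.
\end{definition}

In a frame we use the coordinate $y=(x-z)/\rho$. The graph then joins points at
distance at most $s$. Put $\nu=nf_*\rho^d$, which is the number of sample points
per unit volume to first order, and $N=\kappa s\nu/2$. Then
$\kappa=(1+o(1))v_ds^d\nu/f_*$. Hence $s\nu\to\infty$ and $t=o(N)$.

Since $f_r-f=O(r^2)$ on compact sets, we have $\varphi-\lambda=s(q+o(1))$ on
bounded sets of the frame. Lemma~\ref{lem:density} with $R=a\rho$ therefore gives
the following.
\begin{itemize}
\item[(T)] For each bounded set and each $a>0$ there is $c>0$ such that, for large
$n$ and every sample point $y$ in the set, $B(y,a)$ contains at least $c\nu$
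points of the cluster of $y$, or at least $c\nu$ free points if $y$ is free. In
particular, only $O(1)$ clusters at level $\lambda$ meet a bounded set.
\end{itemize}

We need a way to translate and symmetrize sets of sample points. Choose
$\eta\to0$ so slowly that $\eta^d\sqrt{\kappa/\log n}\to\infty$, and divide space
into \emph{fine cubes} of side $\eta s$. By \eqref{eq:counts}, each fine cube in a
bounded set contains $(1+o(1))\nu(\eta s)^d$ sample points, and this number tends
to infinity. Split each occupied fine cube into Borel pieces of equal volume, one
for each of its sample points. We call these pieces \emph{territories}. In a
bounded set they have volume $(1+o(1))/\nu$. Write $\tilde S$ for the union of the
territories of the points of $S$.

Conversely, choose independently for each sample point $x$ a uniform point $x^*$
of its territory. For a Borel set $A$, put $D(A)=\{x\in X_n:x^*\in A\}$. Then
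$D(\tilde S)=S$. Below, $\E$ refers only to this auxiliary randomness. For bounded
$A$ define
\[
 \tau_A(h)=|\{y\in A:y+h\notin A\}|,\qquad
 \Per(A)=\frac{f_*}{v_ds^{d+1}}\int_{|h|\le s}\tau_A(h)\,dh .
\]
The functional $\Per$ is a nonlocal perimeter, and is invariant under
translations.

\begin{lemma}[Transfer]\label{lem:transfer}
For all bounded Borel sets $A$ and all $h$,
\begin{equation}\label{eq:shift}
 \tau_A(h)\le K(s+|h|)\Per(A).
\end{equation}
Uniformly over Borel subsets $A$ of a fixed bounded set,
\begin{equation}\label{eq:transfer}
 \frac{\E\,\Phi(D(A))}{N}=\int_Aq-(1+o(1))\Per(A)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Put $I(a)=\int_{|h|\le a}\tau_A$. The function $\tau_A$ is subadditive. For
$|h|\le s$, averaging $\tau_A(h)\le\tau_A(h/2+w)+\tau_A(h/2-w)$ over $|w|\le s/2$
gives $\tau_A(h)\le Ks^{-d}I(s)$. Splitting a general $h$ into
$\lceil|h|/s\rceil$ equal steps proves \eqref{eq:shift}. It also follows that
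$I(s\pm2\sqrt d\,\eta s)=(1+O(\eta))I(s)$.

Let $p_x=\Pr(x^*\in A)$. Since $q$ is continuous,
\[
 \E\sum_{x\in D(A)}(\varphi(x)-\lambda)=s\sum_xp_x\,(q(x)+o(1))
 =s\nu\Bigl(\int_Aq+o(1)\Bigr).
\]
Next, $\E\,\partial D(A)$ is the sum of $p_x(1-p_{x'})$ over ordered pairs
$x\ne x'$ with $|x-x'|\le s$. Including the pairs $x=x'$ changes this sum by a
factor $1+o(1)$. Indeed, consider a fine cube with $m$ points on which $p_x$ has
mean $\bar p$. Its diagonal pairs contribute at most $m\bar p(1-\bar p)$, while
all its pairs together contribute $m^2\bar p(1-\bar p)$.

With the diagonal included, the sum is $(1+o(1))\nu^2$ times the measure of the
set of $(y,y')\in A\times A^c$ lying in territories of points at distance at most
$s$. This measure is between $I(s-2\sqrt d\,\eta s)$ and $I(s+2\sqrt d\,\eta s)$.
Therefore $\E\,\partial D(A)=(1+o(1))\nu^2I(s)=(1+o(1))\,2N\Per(A)$. Now take
expectations in \eqref{eq:energy}.
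\end{proof}

\subsection{Every leaf lies near a mode}

From now on, $C$ is a sequence of leaves with top levels $\lambda\ge\lambda_0$.
All points of $C$ are free at every level above $\lambda$. Applying
Lemma~\ref{lem:parts} at such levels and letting them decrease to $\lambda$, we
obtain
\begin{equation}\label{eq:tight}
 \Phi(S)+t\le0\qquad\text{for all nonempty }S\subset C .
\end{equation}
We first find the scale at which to examine $C$.

\begin{lemma}\label{lem:frame}
Along a subsequence there is a frame at level $\lambda$ of one of two types.
\begin{description}
\item[Slope:] $q$ is affine with unit gradient, and $0\in C$. There is a constant
$a_0$ such that, for every fixed $b$ and large $n$, we have $q\le a_0$ on
$C\cap B(0,b)$.
\item[Critical:] $z$ is a fixed critical point with $f(z)>\lambda_0$, and
$\rho=r^{1/3}$. We have $q(y)=q(0)+\frac12y^\top\nabla^2f(z)\,y$, and $C$ stays in
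a bounded set.
\end{description}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:inter}, $f\ge\lambda_0-o(1)$ on $C$. Let $g$ be the maximum of
$|\nabla f|$ on $C$. We may assume that $g/r^{1/3}$ either tends to infinity or is
bounded.

In the first case, let $z\in C$ attain the maximum and put $\rho=\sqrt{r/g}$. Then
$s=\sqrt{rg}\to0$ and $|\nabla q_n(0)|=1$, while the Hessian of $q_n$ is
$O(\rho^3/r)=o(1)$ on bounded sets. In the second case, nondegeneracy shows that
every point of $C$ is within $O(r^{1/3})$ of a critical point above $\lambda_0$.
It is the same critical point for all of $C$, because $C$ is connected in $G_n$.
Take this point as $z$, and put $\rho=r^{1/3}$. In both cases, along a
subsequence, $f(z)$ converges and $\nabla q_n$ converges locally uniformly to a
limit of the stated form.

It remains to bound $q_n$. There is a constant $\ell$, independent of $b$, such
that for large $n$ the function $q_n$ is $\ell$-Lipschitz on $B(w,3)$ for all
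$w\in C\cap B(0,b)$. We apply Lemma~\ref{lem:density} with $R=\rho$, so that
$\eps=s$. Part (a) gives $q_n(w)\ge-(K_1+\ell+1)$. Suppose that
$q_n(w)>K_1+\ell+1$, and consider the level
$\lambda'=\lambda+s(q_n(w)-K_1-\ell-1)>\lambda$. The point $w$ is free at this
level. But $\varphi-\lambda'\ge K_1s$ in $B(w,1)$, and
$|\varphi-\lambda'|\le(K_1+4\ell+2)s$ in $B(w,3)$. This contradicts part (b).
Hence $|q_n(w)|\le K_1+\ell+1$. So $q_n(0)$ converges along a subsequence, and we
can take $a_0=K_1+\ell+2$.
\end{proof}

\begin{lemma}[Sliding]\label{lem:slide}
The frame in Lemma~\ref{lem:frame} is of critical type, and $z$ is a mode.
\end{lemma}
\begin{proof}
Suppose not. Then either $q$ is affine with unit gradient, or its Hessian has a
positive eigenvalue. In both cases there is $a_1>0$ such that, for every fixed $b$
and large $n$, we have $q\le a_1$ within distance $2$ of $C\cap B(0,b)$.

Let $u\ne0$ be a fixed vector along the gradient, or along an eigenvector with
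positive eigenvalue. By \eqref{eq:shift}, we can take $|u|\le1$ so small that for
large $n$,
\begin{equation}\label{eq:thin}
 \Per(A)\ge2a_1\,\tau_A(\pm u)\qquad\text{for all bounded }A .
\end{equation}
There is also $\gamma>0$ such that
\begin{equation}\label{eq:gain}
 \max_\pm\int_{A\pm u}q\ \ge\ \int_Aq+\gamma|A|\qquad\text{for all bounded }A .
\end{equation}
This is clear for affine $q$. For quadratic $q$ it follows by averaging over the
two signs.

\emph{Part I: a bounded piece of the leaf.}
We claim that there are a fixed $b$ and sets $S\subset C\cap B(0,b)$ with
\begin{equation}\label{eq:piece}
 |S|\ge c\nu,\qquad e(S,C\setminus S)\le\gamma\kappa s|S|/4 .
\end{equation}
In the critical case we take $S=C$ and use (T). In the slope case we consider
$S_j=C\cap B(0,js)$ for integers $1/s\le j\le b/s$. By (T) at the origin,
$|S_j|\ge c\nu$ with $c$ independent of $b$. Recall that
$e(S_j,C\setminus S_j)\le K\kappa|S_{j+1}\setminus S_j|$. If no $S_j$ satisfies
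\eqref{eq:piece}, then $|S_{j+1}|\ge(1+c\gamma s)|S_j|$ for all these $j$. This
gives $Kb^d\nu\ge e^{c\gamma(b-1)}c\nu$, which is false for large $b$.

\emph{Part II: a translate has positive excess.}
By \eqref{eq:inner} and \eqref{eq:piece},
$\Phi(S)/N\ge-\gamma|\tilde S|/2-o(1)$. By \eqref{eq:transfer}, $\Per(\tilde S)$
is therefore bounded, and
\[
 \int_{\tilde S}q-\Per(\tilde S)\ge-\gamma|\tilde S|/2-o(1).
\]
Choose the sign of $u$ which attains the maximum in \eqref{eq:gain} for
$\tilde S$, and put $A=\tilde S+u$. Since $\Per(A)=\Per(\tilde S)$,
\eqref{eq:transfer} gives
\begin{equation}\label{eq:positive}
 \E\,\Phi(D(A))/N\ge\gamma|\tilde S|/2-o(1)\ge c>0 .
\end{equation}

\emph{Part III: optimality forbids this.}
Let $W$ be the union of the clusters at level $\lambda$ other than $C$, and put
$A'=A\cap\tilde W$. Then $D(A)\cap W=D(A')$. Apply \eqref{eq:outer} to $D(A)$. The
term for $C$, if present, is at most zero by \eqref{eq:tight}. There are $O(1)$
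other terms by (T), and $\Phi$ is superadditive on disjoint sets. Hence
\[
 \Phi(D(A))\le\Phi(D(A'))+O(t).
\]
The set $A'$ is disjoint from $\tilde S$, whereas $A'-u\subset\tilde S$. So
$\tau_{A'}(-u)=|A'|$, and \eqref{eq:thin} gives
$\Per(A')\ge2a_1|A'|\ge2\int_{A'}q$. By \eqref{eq:transfer},
$\E\,\Phi(D(A'))\le o(N)$. Since $t=o(N)$, this contradicts \eqref{eq:positive}.
\end{proof}

\subsection{Every leaf surrounds its mode}

\begin{lemma}[Symmetrization]\label{lem:steiner}
In a critical frame centered at a mode, there is $a>0$ such that $C$ contains all
sample points of $B(0,a)$ for large $n$.
\end{lemma}
\begin{proof}
Choose orthogonal axes in which $q(y)=q(0)-\sum_i\alpha_iy_i^2$ with all
$\alpha_i>0$. Take $b$ so large that $C\subset B(0,b)$ and $q(y)<-K_1-1$ for
$|y|\ge b-1$. By Lemma~\ref{lem:density}(a) with $R=\rho$, all sample points with
$b\le|y|\le b+1$ are free. So every cluster at level $\lambda$ which meets
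$B(0,b+1)$ is contained in $B(0,b)$. Let $U$ be the union of these $O(1)$
clusters.

\emph{Part I: $\tilde U$ is nearly optimal.}
Each of these clusters $C'$ is $t$-strong. Hence $\Phi(C')+t\ge0$, and
$\Phi(S)\le\Phi(C')$ for nonempty $S\subset C'$. By \eqref{eq:outer}, we get
$\Phi(D)\le\Phi(U)+O(t)$ for every set $D$ of sample points in $B(0,b+1)$. Taking
$D=\emptyset$ and using \eqref{eq:transfer} shows that $\Per(\tilde U)$ is
bounded. Taking $D=D(A)$ then shows that
\begin{equation}\label{eq:nearmax}
 \int_Aq\le\int_{\tilde U}q+o(1)\qquad
 \text{whenever }A\subset B(0,b+\tfrac12)\text{ and }\Per(A)\le\Per(\tilde U).
\end{equation}

\emph{Part II: $\tilde U$ is nearly symmetric.}
Put $A_0=\tilde U$. For $i=1,\dots,d$, obtain $A_i$ from $A_{i-1}$ by replacing
each section parallel to the $i$th axis with the centered open interval of the
same length. These sets stay in $B(0,b+\frac12)$.

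The one-dimensional Riesz rearrangement inequality \citep[Chapter~3]{lieb01}
states that the measure of $\{(w,w')\in E\times E':|w-w'|\le h\}$ does not
decrease when $E,E'\subset\R$ are replaced by centered intervals of the same
lengths. Now $\Per(A)$ is a constant multiple of
$v_ds^d|A|-|\{(y,y')\in A^2:|y-y'|\le s\}|$. Applying the inequality to each pair
of sections gives $\Per(A_i)\le\Per(A_{i-1})$.

If a section $E$ has length $2\ell$ and $m=|E\setminus(-\ell,\ell)|$, then
\[
 \int_Ew^2\,dw-\int_{-\ell}^{\ell}w^2\,dw
 \ge\int_{E\setminus(-\ell,\ell)}(|w|-\ell)^2\,dw\ge\frac{m^3}{12}.
\]
Integrating over sections and using H\"older's inequality, we find
$\int_{A_i}q-\int_{A_{i-1}}q\ge c|A_i\triangle A_{i-1}|^3$. By
\eqref{eq:nearmax}, the sum of these gains tends to zero. Hence
$|A_d\triangle\tilde U|\to0$.

\emph{Part III: the leaf reaches the origin.}
The set $A_i$ is closed under decreasing $|y_i|$, and later symmetrizations
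preserve this property. So whenever $A_d$ contains $y$, it contains the box
$\prod_i[-|y_i|,|y_i|]$. In particular $(1+\zeta)^{-1}A_d\subset A_d$ for
$\zeta>0$. The points $y\in A_d$ with $(1+\zeta)y\notin A_d$ or
$\min_i|y_i|<\zeta$ therefore have measure $O(\zeta)$.

By (T), $|\tilde C|\ge c$. So for a small fixed $\zeta$ and large $n$, there is
$y\in\tilde C$ with $(1+\zeta)y\in A_d$ and $\min_i|y_i|\ge\zeta$. Then $A_d$
contains the $\zeta^2$-neighborhood of the segment $[0,y]$.

Suppose there were a free point within $\zeta^2/2$ of this segment. By (T), there
would be $c\nu$ free points within $\zeta^2/4$ of it. Their territories lie in
$A_d\setminus\tilde U$, whose measure tends to zero. So for large $n$ there is no
such point, and every point within $\zeta^2/4$ of the segment is covered. By
Lemma~\ref{lem:glue}, the sample points of this neighborhood lie in one cluster.
They include the point of $C$ whose territory contains $y$. Hence that cluster is
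$C$, and we can take $a=\zeta^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shape}}

\begin{proof}
\emph{Part I: the leaves.}
There are $c,K>0$ such that, for large $n$ and every good sample, each leaf of top
level at least $\lambda_0$ satisfies \eqref{eq:leaf} for some $i$. Otherwise we
could choose a sequence of leaves violating \eqref{eq:leaf} for all $i$, with
$n\to\infty$, $c\to0$ and $K\to\infty$. This would contradict
Lemmas~\ref{lem:frame}, \ref{lem:slide} and~\ref{lem:steiner}. Distinct leaves are
disjoint, and $B(z_i,cr^{1/3})$ contains sample points. So each mode has at most
one leaf.

For existence, fix $a>0$ so small that $f(z_i)-2a>\lambda_0$ and the component of
$\{f\ge f(z_i)-2a\}$ containing $z_i$ contains no other mode. By
Lemma~\ref{lem:inter}, this component contains a cluster at level $f(z_i)-a$. That
cluster contains a leaf of top level at least $\lambda_0$, which must satisfy
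\eqref{eq:leaf} for this $i$.

\emph{Part II: the branching.}
The family $\F$ is finite, and each of its members arises from a component $A$ at
some level $\lambda\ge\lambda_0$ which is not a critical value. Fix $a>0$ such
that $[\lambda-a,\lambda+a]$ contains no critical value. The components of the
superlevel sets group the modes in the same way throughout this interval.

For large $n$, the leaves $C_i$ with $z_i\in A$ therefore lie in one component of
$\{f\ge\lambda+a\}$. By Lemma~\ref{lem:inter} they lie in one cluster at level
$\lambda$. This cluster lies in one component of $\{f\ge\lambda-a\}$, and so
contains no other $C_j$. Thus $\F\subset\hat\F$. Every cluster at a level
$\lambda\ge\lambda_0$ contains some $C_i$ and lies in a cluster at level
$\lambda_0$. By the same argument at level $\lambda_0$, each member of $\hat\F$ is
therefore a nonempty subset of a member of $\F$.

Now suppose that the critical values are distinct. By Morse theory, passing a
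critical value joins at most two components. So each member of $\F$ with at least
two elements is the disjoint union of two members of $\F$. Let $I\in\hat\F$, and
let $J$ be the smallest member of $\F$ containing $I$. If $|J|=1$, then $I=J$.
Otherwise write $J=J_1\cup J_2$ as above. By minimality, $I$ meets both $J_1$ and
$J_2$. All three sets belong to $\hat\F$, whose members are nested or disjoint.
Hence $I$ contains both, and again $I=J$. Thus $\hat\F=\F$.
\end{proof}

\end{document}
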